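# Exact learning of generalized Nash equilibria in multi-agent dynamical systems: how smoothness sets the rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast exponentially stable nonlinear agents can learn a variational generalized Nash equilibrium on a compact set with affine coupling constraints. Each agent measures its own cost without noise and communicates with a coordinator. Krilašević and Grammatico proved convergence to a neighborhood of the equilibrium, assuming strong monotonicity, persistence of excitation and sufficiently fast agents. First, we design a sampled-data scheme that converges exactly, with always feasible inputs, in monotone games with Lipschitz cost gradients. It needs none of those three conditions. Second, we derive rates for strongly monotone games with known bounds on the problem constants. The decision error is $O(e^{-c\sqrt t})$ for Lipschitz agents and exponentially small for agents with Lipschitz derivatives. For smoothness order $r>2$ and open-loop decay rate $\sigma$, it is $O(e^{-r\sigma t/2})$. Third, we prove worst-case lower bounds. The order $\sqrt t$ is optimal for $r<\sqrt2$, even among randomized controllers, and the rate $e^{-r\sigma t/2}$ is optimal for $r>2$ among deterministic controllers.

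## 1 Introduction

Robots in a team or turbines in a wind farm pursue individual objectives under shared constraints. A natural operating point for such agents is a generalized Nash equilibrium (GNE) of their steady-state costs [1]. Without a model, this point must be found by experiment. Every experiment excites a transient, and the transient corrupts the cost measurement that the experiment was meant to provide. In this paper, we ask whether the equilibrium can nevertheless be reached exactly, and how fast.

*Literature review:* Extremum seeking was applied to Nash games with dynamical agents in [2]. Coupling constraints were addressed by Krilašević and Grammatico [3], whose Theorem 3 is our starting point. For a strongly monotone game and a given accuracy, it provides gains and a time-scale separation for which the closed loop reaches that accuracy, provided that a closed-loop signal is persistently exciting. It gives no rate. The same authors later obtained practical convergence in merely monotone games with static agents [4]. A diminishing dither is used for equality constraints in [5], and polynomial rates for payoff-based learning in static, strongly monotone games are proved in [6]. Feedback equilibrium seeking [7] handles dynamics and constraints, but relies on first-order model information.

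For a single decision maker, Haring and Johansen [8] achieve exact asymptotic convergence with time-varying tuning. Yilmaz, Diagne and Krstić [9] report local, unbiased, exponential convergence for smooth plants without constraints. Their exponent is proportional to the small time-scale separation parameters. Faster schemes are known for structured plants [10] and with model information [11]. We are not aware of earlier matching upper and lower rates for GNE learning with unknown nonlinear dynamics.

*Contribution:* We strengthen [3, Thm. 3], by means of a different controller, as follows.

- For exponentially stable Lipschitz agents in a monotone game with Lipschitz cost gradients, we prove exact convergence from every state of a compact invariant set. The inputs are always feasible, and the controller needs no knowledge of the plant or of the costs (Theorem 1).
- For strongly monotone games with known bounds on the constants, we prove the upper bounds in the table below (Theorems 1 and 2). For $r>2$, the exponent depends neither on the number of agents nor on the conditioning of the game. The states then converge with the open-loop exponent $\sigma$, as they would if the equilibrium input were applied from the start.
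- We construct families of problems on which these rates cannot be beaten in the sense of the table, even by centralized continuous-time controllers (Theorem 3).

| Smoothness order | Decision error achieved | Worst-case limit |
|---|---|---|
| $1\le r<\sqrt2$ | $O(e^{-c\sqrt t})$ | at least $c'e^{-C\sqrt t}$, also with randomization |
| $r=2$ | $O(e^{-ct})$ | not $o(e^{-\sigma t})$, deterministic controllers |
| $r>2$ | $O(e^{-r\sigma t/2})$ | not $o(e^{-r\sigma t/2})$, deterministic controllers |

We do not determine the optimal rate for $\sqrt2\le r<2$, nor the best exponent for $r=2$. All results assume noise-free measurements, a common clock, and instantaneous computation and communication.

Several of our tools are known. We use the sampled-data architecture of [12], the extragradient method [13], the feasibility adjustment of [14] and Carleman linearization [15]. Extrapolating the limit of a transient goes back to Shanks [16]; see [17] for a regularized version and [18] for Richardson extrapolation of extremum seeking trajectories. The norm-constrained filter and the commutation argument in Lemma 3 are adapted from adaptive denoising [19]. The nested perturbations in Appendix C are in the tradition of [20].

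*Notation:* $\|\cdot\|$ is the Euclidean norm or the norm that it induces, $\mathbb B$ is the closed unit ball, and $e_j$ is the $j$th coordinate vector. We write $\operatorname{col}$ for stacking, $\otimes$ for the Kronecker product and $\operatorname{proj}_S$ for the projection onto a closed convex set $S$. Symbols without an agent index are collective, e.g. $x=\operatorname{col}(x_1,\dots,x_N)$.

## 2 Games among dynamical agents

Each agent $i\in\mathcal I=\{1,\dots,N\}$ has a state $x_i$, a decision $u_i$ and a scalar cost output $y_i$:

$$\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x).\tag{1}$$

Collectively, $\dot x=f(x,u)$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The feasible set is

$$\mathcal U=(\Omega_1\times\dots\times\Omega_N)\cap\{u\mid Au\le b\},\qquad A=[A_1,\dots,A_N].$$

**Standing Assumption 1 (Constraints).** The sets $\Omega_i$ are closed and convex, and $\mathcal U$ has finite diameter $D$. A point $u^\circ$ and a radius $\rho>0$ are known such that $Au^\circ<b$ and $u^\circ+\rho\mathbb B\subseteq\mathcal U$. □

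**Standing Assumption 2 (Stable agents).** A compact set $\mathcal X$ is forward invariant under measurable $\mathcal U$-valued inputs. The maps $f$ and $h_i$ are $L$-Lipschitz on $\mathcal X\times\mathcal U$ and $\mathcal X$, respectively. There are $\pi:\mathcal U\to\mathcal X$, $M\ge1$ and $\sigma>0$ such that, for every $x(0)\in\mathcal X$ and every constant input $w\in\mathcal U$,

$$\|x(t)-\pi(w)\|\le Me^{-\sigma t}\|x(0)-\pi(w)\|.\tag{2}$$

□

The steady-state costs are $J_i=h_i\circ\pi$, and the pseudo-gradient is $F=\operatorname{col}((\nabla_{u_i}J_i)_{i\in\mathcal I})$.

**Standing Assumption 3 (Monotone game).** The maps $\nabla J_i$ and $F$ exist and are $\ell$-Lipschitz on $\mathcal U$. For some $\mu\ge0$,

$$(F(u)-F(v))^\top(u-v)\ge\mu\|u-v\|^2\quad\text{for all }u,v\in\mathcal U.$$

□

**Definition 1 (Variational GNE).** A point $u^*\in\mathcal U$ is a v-GNE if $F(u^*)^\top(w-u^*)\ge0$ for all $w\in\mathcal U$. □

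A v-GNE exists, since $F$ is continuous and $\mathcal U$ is compact and convex. It is a GNE, and it is the only v-GNE if $\mu>0$ [1].

These assumptions cover the setting of [3]. The Lyapunov hypothesis there implies (2). Slater's condition yields $u^\circ$ and $\rho$ once each $\Omega_i$ is written in coordinates of its affine hull. Boundedness of $\mathcal U$ and Lipschitz continuity of the outputs are used in [3, App. B, C].

For faster rates, we need more regularity in the state.

**Assumption 1 (Smoothness of order $r>1$).** Let $\nu=\lceil r\rceil-1$. On an open convex set containing $\mathcal X$, the maps $h_i$ and $f(\cdot,w)$, $w\in\mathcal U$, have derivatives of orders $1,\dots,\nu$ bounded by $L$. The derivatives of order $\nu$ are Hölder continuous with exponent $r-\nu$ and constant $L$. Moreover, $\pi(\mathcal U)\subset\operatorname{int}\mathcal X$. □

Thus $r=2$ means Lipschitz first derivatives. By order $r=1$ we mean the Standing Assumptions alone. The *data* of a problem are its dimensions, the sets $\mathcal U$ and $\mathcal X$, and $u^\circ,\rho,L,M,\sigma,\ell,\mu,r$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the data and may change from line to line.

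## 3 Generalized Nash equilibrium learning for Lipschitz agents

### 3.1 Projection via prices

For $\eta>0$, let $P_\eta(\xi)$ denote a point of $\mathcal U$ within distance $\eta$ of $\operatorname{proj}_{\mathcal U}(\xi)$. As in [3], a coordinator communicates with the agents over a star network. Together they can compute such a point in finitely many exchanges, without acting on the plant.

To see this, start from $\lambda=0$ and iterate

$$\hat u_i=\operatorname{proj}_{\Omega_i}(\xi_i-A_i^\top\lambda),\qquad \lambda^+=\operatorname{proj}_{\ge0}\Big(\lambda+\frac{A\hat u-b}{1+\|A\|^2}\Big).$$

This is projected gradient ascent on the concave dual function $\Phi(\lambda)=\frac12\|\hat u-\xi\|^2+\lambda^\top(A\hat u-b)$. Its gradient is $\|A\|^2$-Lipschitz, and Slater's condition gives a maximizer with no duality gap. Hence $\lambda$ converges to a maximizer [21], and $\hat u\to\operatorname{proj}_{\mathcal U}(\xi)$.

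Let $\tilde u$ be the feasible point of the segment $[\hat u,u^\circ]$ closest to $\hat u$. Since $Au^\circ<b$, it has the same limit as $\hat u$. By weak duality,

$$\|\tilde u-\operatorname{proj}_{\mathcal U}(\xi)\|^2\le\|\tilde u-\xi\|^2-2\Phi(\lambda)\to0 .$$

The coordinator assembles the right-hand side from local terms and stops once it is at most $\eta^2$.

### 3.2 Learning from settled measurements

A *round* at $v\in\mathcal U$, with amplitude $\delta\in(0,1]$ and hold time $T$, applies the inputs

$$w^0=(1-\delta)v+\delta u^\circ,\qquad w^j=w^0+\rho\delta e_j,\quad j=1,\dots,m,\tag{3}$$

in turn, each for a time $T$. Each $w^j$ is a convex combination of $v$ and a point of $u^\circ+\rho\mathbb B$. Hence $w^j\in\mathcal U$ and $\|w^j-v\|\le D\delta$.

From its own output, agent $i$ forms an estimate $\hat J_i^j$ of $J_i(w^j)$. For each coordinate $j$ that it controls, it sets

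$$[G(v)]_j=\frac{\hat J_i^j-\hat J_i^0}{\rho\delta}.$$

Iteration $k$ consists of a round at $v_k$ and a round at $\bar v_k$, both with parameters $(\delta_k,T_k)$:

$$\bar v_k=P_{\gamma_k\delta_k}\big(v_k-\gamma_kG(v_k)\big),\qquad v_{k+1}=P_{\gamma_k\delta_k}\big(v_k-\gamma_kG(\bar v_k)\big).\tag{4}$$

No agent needs the states, decisions or costs of the others. In this section, $\hat J_i^j$ is the value of $y_i$ at the end of the hold. For a design sequence $\omega_k\ge1$, we choose

$$\gamma_k=1/\omega_k,\qquad\delta_k=e^{-k},\qquad T_k=k\omega_k,\qquad k\ge1.\tag{5}$$

Let $\bar\omega=\max\{1,4\ell,2/\sigma\}$.

**Theorem 1 (Exact v-GNE learning).** Under the Standing Assumptions, consider (1), (3)–(5) with any $x(0)\in\mathcal X$ and $v_1\in\mathcal U$. Then $u(t)\in\mathcal U$ for all $t\ge0$, and the following hold.

(i) If $\omega_k\ge\bar\omega$ for all large $k$ and $\sum_k\omega_k^{-2}=\infty$, then $(x(t),u(t))\to(\pi(u^*),u^*)$ for some v-GNE $u^*$. In particular, $\omega_k=\ln(k+2)$ works for every problem.

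(ii) If $\mu>0$ and $\omega_k\equiv\bar\omega$, then

$$\|u(t)-u^*\|+\|x(t)-\pi(u^*)\|\le Ce^{-c\sqrt t}\quad\text{for all }t\ge0.$$

□

*Proof.* See Appendix A. ■

**Remark 1.** In [3], the agents obey $\epsilon\dot x=f(x,u)$ with $\epsilon$ small enough. Changing $\epsilon$ only rescales $L$ and $\sigma$, so a single controller achieves (i) for all $\epsilon>0$.

## 4 Generalized Nash equilibrium learning for smooth agents

The growing hold times in (5) cause the root-exponential rate. Smooth agents need not wait, because their transients nearly satisfy a linear recurrence. The recurrence is unknown, but we can bound its order and its coefficients.

Let

$$d=n+n^2+\dots+n^\nu,\quad\tau=\min\{T,1\},\quad\Delta=\frac{\tau}{2d},\quad Q=\Big(\frac{2}{1-e^{-\sigma\Delta}}\Big)^d .$$

During a hold that ends at time $t_{\rm e}$, agent $i$ records $Y_l=y_i(t_{\rm e}-\tau+l\Delta)$ for $l=0,\dots,2d$. Its estimate is the component $\hat J$ of a solution to the linear program

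$$\min_{a\in\mathbb R^{d+1},\,\hat J\in\mathbb R}\ \max_{0\le l\le d}\Big|\sum_{s=0}^da_sY_{l+s}-\hat J\Big|\quad\text{s.t.}\quad\sum_sa_s=1,\quad\sum_s|a_s|\le Q.\tag{6}$$

The controller has two phases, both with $\gamma=1/\bar\omega$.

1. Perform $k_0$ iterations as in Theorem 1(ii).
2. Continue (4) with the estimates (6), a constant hold time $T$, and the amplitudes $\bar\delta,\bar\delta q,\bar\delta q^2,\dots$, where $q=1-\gamma\mu/4$.

**Theorem 2 (Exponential v-GNE learning).** Suppose that the Standing Assumptions hold with $\mu>0$ and that Assumption 1 holds with $r\ge2$. There are $k_0$, $T$ and $\bar\delta\in(0,1]$, depending only on the data, with the following property. For all $x(0)\in\mathcal X$, $v_1\in\mathcal U$ and $t\ge0$, the two-phase controller gives $u(t)\in\mathcal U$ and:

(i) if $r=2$, then $\|u(t)-u^*\|+\|x(t)-\pi(u^*)\|\le Ce^{-ct}$;

(ii) if $r>2$, then

$$\|u(t)-u^*\|\le Ce^{-r\sigma t/2},\qquad\|x(t)-\pi(u^*)\|\le Ce^{-\sigma t}.$$

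In case (ii), one can take $T=\ln(1/q)/((m+1)r\sigma)$. □

*Proof.* See Appendix B. ■

**Remark 2.** In case (ii), a whole iteration of the second phase is shorter than the time constant $1/\sigma$. The dimensions and the conditioning of the game affect the sampling period and the factor $C$, but not the exponents. The bound $Q$ can be very large, and we make no claim of robustness to noise.

## 5 Limits of generalized Nash equilibrium learning

A *deterministic controller* is any map from output signals to measurable $\mathcal U$-valued inputs such that $u(t)$ depends only on $y|_{[0,t]}$. We require only that the closed loop have a unique solution on every interval $[0,t]$. A *randomized controller* draws such a map at random. Both may know the data, the vector field $f$ and the initial state.

**Theorem 3 (Speed limits).** Let $\sigma>0$ and $r\in[1,\sqrt2)\cup[2,\infty)$. There is a family $\mathcal F$ of problems with $N=1$ and $\mathcal U=[-1,1]$ that share the same data, vector field and initial state. They satisfy the Standing Assumptions with $\mu=1/2$ and decay rate $\sigma$, have smoothness order $r$, and obey the following bounds.

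(i) Let $r<\sqrt2$. For every randomized controller and every $t\ge0$, some problem in $\mathcal F$ has

$$|u(t)-u^*|\ge c\,e^{-C\sqrt t}$$

with probability at least $1/4$.

(ii) Let $r\ge2$. For every deterministic controller,

$$\limsup_{t\to\infty}\ e^{r\sigma t/2}\sup_{\mathcal F}|u(t)-u^*|>0.$$

□

*Proof.* See Appendix C. ■

The bounds extend to any $N$ by adding decoupled agents with fixed, known costs. The problems in (i) have infinitely differentiable costs and a quadratic Lyapunov function of the kind required in [3]. Thus, in the setting of [3], the optimal worst-case time to reach and keep accuracy $\varepsilon$ is of order $\ln^2(1/\varepsilon)$.

## 6 Illustrative application

Consider the connectivity game of [3, Sec. 5.1], with the unicycles replaced by planar position loops $\dot x_i=\sigma(u_i-x_i)$. The costs are

$$y_i=\|x_i-x_i^{\rm s}\|^2+\beta\sum_{j\ne i}\|x_i-x_j\|^2,$$

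where $\beta>0$ and the unknown sources $x_i^{\rm s}$ lie in a known bounded set. The setpoints lie in a rectangle and satisfy $\|u_i-u_j\|_\infty\le b_0$, with $b_0>0$.

Take $u^\circ$ with all setpoints at the center, and let $\mathcal X$ be a product of slightly larger rectangles. The Jacobian of $F$ is $2I+2\beta\mathcal L\otimes I_2$, where $\mathcal L$ is the Laplacian of the complete graph. Hence $\mu=2$, and Assumption 1 holds for every $r$.

By Theorem 2, the controller can be tuned so that the setpoints converge with any prescribed exponent and the positions with exponent $\sigma$. The setpoint constraints hold throughout.

## 7 Conclusion

Exponentially stable agents can learn a v-GNE of a monotone game exactly from noise-free cost measurements, using only feasible inputs. In strongly monotone games, the smoothness of the agents governs the attainable speed. The optimal worst-case rate is root-exponential for Lipschitz agents. For smoothness order $r>2$ and deterministic controllers, it is $e^{-r\sigma t/2}$. The range $\sqrt2\le r<2$, the best exponent at $r=2$ and the value of randomization for smooth agents remain open.

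## A Proof of Theorem 1

*Outline of the proof:* We bound the state error by the input error. We then compare (4) with an exact extragradient step and show that the discrepancies are summable.

**Lemma 1.** For every $w\in\mathcal U$, every $x(0)\in\mathcal X$ and every $\mathcal U$-valued input, $z=x-\pi(w)$ satisfies

$$\|z(t)\|\le Ce^{-3\sigma t/4}\|z(0)\|+C\int_0^te^{-3\sigma(t-s)/4}\|u(s)-w\|\,ds.\tag{A.1}$$

Moreover, $\pi$ is $C$-Lipschitz. □

*Proof.* Choose $T_0>0$ with $Me^{-\sigma T_0}\le e^{-3\sigma T_0/4}$. Compare $x$ with the solution that starts at $x(t)$ under the constant input $w$. For $0\le s\le T_0$, Grönwall's inequality and (2) give

$$\|z(t+s)\|\le Me^{-\sigma s}\|z(t)\|+Le^{LT_0}\int_t^{t+s}\|u(s')-w\|\,ds' .$$

Concatenating intervals of length $T_0$ and one shorter interval yields (A.1). For the last claim, take $u\equiv w'$ and $x\equiv\pi(w')$, and let $t\to\infty$. ■

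Define

$$E=1+LM\operatorname{diam}\mathcal X,\qquad B=1+\ell D+\sqrt m\,(\ell\rho/2+2E/\rho).$$

Call a round *accurate* if $|\hat J_i^j-J_i(w^j)|\le E\delta^2$ for all $i,j$.

**Lemma 2.** Consider one iteration $v\mapsto\bar v\mapsto v^+$ of (4) with $\gamma\le1/\bar\omega$. Let $u^*$ be any v-GNE and $p=\operatorname{proj}_{\mathcal U}(v-\gamma F(v))$. If the first round is accurate, then

$$\|\bar v-u^*\|\le2\|v-u^*\|+B\delta.\tag{A.2}$$

If both rounds are accurate, then

$$\|v^+-u^*\|^2\le\|v-u^*\|^2-\tfrac12\|v-p\|^2+4BD\delta,\tag{A.3}$$

$$\|v^+-u^*\|\le(1-\gamma\mu/2)\|v-u^*\|+2\gamma B\delta.\tag{A.4}$$

□

*Proof.* By Taylor's formula and $\|w^0-v\|\le D\delta$, an accurate round gives $\|G(v)-F(v)\|\le(B-1)\delta$. Projections are nonexpansive, so $\|\bar v-p\|\le\gamma B\delta$. Since $u^*=\operatorname{proj}_{\mathcal U}(u^*-\gamma F(u^*))$, we also have $\|p-u^*\|\le(1+\gamma\ell)\|v-u^*\|$. This proves (A.2).

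Let $p^+=\operatorname{proj}_{\mathcal U}(v-\gamma F(p))$. If both rounds are accurate, then

$$\|v^+-p^+\|\le\gamma B\delta+\gamma\ell\|\bar v-p\|\le2\gamma B\delta.\tag{A.5}$$

The projection inequality for $p^+$ gives

$$\|p^+-u^*\|^2\le\|v-u^*\|^2-\|v-p^+\|^2+2\gamma F(p)^\top(u^*-p^+).$$

We use $F(p)^\top(u^*-p)\le-\mu\|p-u^*\|^2$ and expand $\|v-p^+\|^2$ around $p$. The right-hand side is then at most

$$\|v-u^*\|^2-\|v-p\|^2-\|p^+-p\|^2-2\gamma\mu\|p-u^*\|^2+2(v-\gamma F(p)-p)^\top(p^+-p).$$

By the projection inequality for $p$, the last term is at most

$$2\gamma(F(v)-F(p))^\top(p^+-p)\le\gamma^2\ell^2\|v-p\|^2+\|p^+-p\|^2.$$

Therefore,

$$\|p^+-u^*\|^2\le\|v-u^*\|^2-\tfrac12\|v-p\|^2-2\gamma\mu\|p-u^*\|^2.\tag{A.6}$$

Distances in $\mathcal U$ are at most $D$, so (A.5) and (A.6) give (A.3). Since $2\gamma\mu\le2\gamma\ell\le1/2$, the right-hand side of (A.6) is at most $(1-\gamma\mu)\|v-u^*\|^2$. Together with (A.5), this gives (A.4). ■

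*Accuracy of the rounds:* If $\omega_k\ge\bar\omega$, then (2) bounds each measurement error by $Ee^{-\sigma k\omega_k}\le E\delta_k^2$. Both rounds are thus accurate. By (A.2), throughout iteration $k$,

$$\|u(t)-u^*\|\le2\|v_k-u^*\|+(B+D)\delta_k.\tag{A.7}$$

*Monotone games:* Let $p_k=\operatorname{proj}_{\mathcal U}(v_k-\gamma_kF(v_k))$. By (A.3) and $\sum_k\delta_k<\infty$, the sequence $\|v_k-u^*\|$ converges for every v-GNE $u^*$, and $\sum_k\|v_k-p_k\|^2<\infty$. Since $\sum_k\gamma_k^2=\infty$, there is a subsequence along which $\|v_k-p_k\|/\gamma_k\to0$ and $v_k\to v_\infty$. Passing to the limit in

$$\big(F(v_k)+(p_k-v_k)/\gamma_k\big)^\top(w-p_k)\ge0,\qquad w\in\mathcal U,$$

shows that $v_\infty$ is a v-GNE. Taking $u^*=v_\infty$, we conclude that the whole sequence converges to it. Claim (i) follows from (A.7) and (A.1).

*Strongly monotone games:* Since $1-\gamma\mu/2\ge7/8>e^{-1}$, (A.4) gives $\|v_k-u^*\|\le C(1-\gamma\mu/2)^k$. Iteration $k$ ends at time $(m+1)\bar\omega k(k+1)$. Hence (A.7) yields $\|u(t)-u^*\|\le Ce^{-c\sqrt t}$. Splitting the integral in (A.1) at $t/2$ gives a bound of the same form for the state. ■

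## B Proof of Theorem 2

*Outline of the proof:* We show that the error of (6) is of order $r$ in the distance from the steady state. An induction then shows that this distance stays small enough for every round to be accurate.

Let $H_w=\partial_xf(\pi(w),w)$. Since $\pi(w)\in\operatorname{int}\mathcal X$, we may differentiate the flow with respect to the initial state at $\pi(w)$. From (2), we obtain

$$\|e^{H_wt}\|\le Me^{-\sigma t}.\tag{B.1}$$

**Lemma 3.** For a hold of $w\in\mathcal U$ that ends at $t_{\rm e}$, every solution of (6) satisfies

$$|\hat J-J_i(w)|\le CQ^2\|x(t_{\rm e}-\tau)-\pi(w)\|^r,$$

where $C$ does not depend on $T$. □

*Proof.* Place the time origin at $t_{\rm e}-\tau$. Let $z=x-\pi(w)$ and $Z=\operatorname{col}(z,z\otimes z,\dots,z^{\otimes\nu})\in\mathbb R^d$. Expand $f(\cdot,w)$ and $h_i$ to order $\nu$ at $\pi(w)$, where $f(\pi(w),w)=0$. Monomials of degree above $\nu$ are $O(\|z\|^r)$, because $\nu+1\ge r$ and $\mathcal X$ is bounded. The product rule therefore gives

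$$\dot Z=\mathcal HZ+O(\|z\|^r),\qquad y_i=J_i(w)+\mathcal CZ+O(\|z\|^r).$$

The norms of $\mathcal H$ and $\mathcal C$ and the implied constants are bounded in terms of the data.

The matrix $\mathcal H$ is block upper triangular, and its diagonal blocks are Kronecker sums of copies of $H_w$. By (B.1), all its eigenvalues have real part at most $-\sigma$. Since $\|z(t)\|\le M\|z(0)\|$ and $\tau\le1$, variation of constants yields

$$|Y_l-J_i(w)-\mathcal Ce^{l\Delta\mathcal H}Z(0)|\le\varepsilon:=C\|z(0)\|^r,\qquad 0\le l\le2d.$$

Divide the characteristic polynomial of $e^{\Delta\mathcal H}$ by its value at $1$, and let $a^*$ be the resulting real coefficient vector. Its entries sum to one. The roots $\zeta$ satisfy $|\zeta|\le e^{-\sigma\Delta}$, so

$$\sum_s|a_s^*|\le\prod_\zeta\frac{1+|\zeta|}{|1-\zeta|}\le Q.$$

By the Cayley–Hamilton theorem,

$$\Big|\sum_sa_s^*Y_{l+s}-J_i(w)\Big|\le Q\varepsilon,\qquad0\le l\le d.\tag{B.2}$$

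The pair $(a^*,J_i(w))$ is feasible in (6). Hence an optimal pair $(a,\hat J)$ satisfies

$$\Big|\sum_sa_sY_{l+s}-\hat J\Big|\le Q\varepsilon,\qquad0\le l\le d.\tag{B.3}$$

Now let $S=\sum_{l,s}a_la_s^*Y_{l+s}$. Combining (B.2) with the weights $a_l$ gives $|S-J_i(w)|\le Q^2\varepsilon$. Combining (B.3) with the weights $a_l^*$ gives $|S-\hat J|\le Q^2\varepsilon$. The claim follows. ■

*Parameters:* Let

$$\kappa=\frac{\ln(1/q)}{2(m+1)T}.$$

If $r>2$, take $T$ as in the theorem, so that $\kappa=r\sigma/2$. If $r=2$, take $T\ge1$ large enough that $\kappa\le\sigma/2$. The final choices of $T$ for $r=2$, and of $\bar\delta$, are made below. Until then, no constant depends on them.

Write $x^*=\pi(u^*)$, and restart the clock and the iteration count at zero when the second phase begins. Given $\bar\delta$, Appendix A provides $k_0$, depending only on $\bar\delta$ and the data, such that

$$\|v_0-u^*\|\le\bar\delta,\qquad\|x(0)-x^*\|\le\bar\delta.$$

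During iteration $k$, we have $\delta_k=\bar\delta q^k$ and $q\delta_k\le\bar\delta e^{-\kappa t}\le\delta_k$.

We prove by induction that all rounds of the second phase are accurate. Fix a round and suppose that all earlier ones are.

*Input term:* Let $R=\max\{1,8B/\mu\}$, so that $(1-\gamma\mu/2)R+2\gamma B\le qR$. By (A.4) and (A.2), all points computed before the present round satisfy

$$\|v_k-u^*\|\le R\delta_k,\qquad\|\bar v_k-u^*\|\le(2R+B)\delta_k.$$

The present round is performed at one of these points. Hence, up to its end,

$$\|u(t)-u^*\|\le q^{-1}(2R+B+D)\,\bar\delta e^{-\kappa t}.\tag{B.4}$$

*State term:* We claim that, on the same interval,

$$\|x(t)-x^*\|\le C\bar\delta e^{-2\kappa t/r}.\tag{B.5}$$

For $r=2$, this follows from (A.1), (B.4) and $\kappa\le\sigma/2$.

For $r>2$, we have $\kappa>\sigma$. With $z=x-x^*$, (A.1) first gives $\|z(t)\|\le C\bar\delta e^{-3\sigma t/4}$. Therefore,

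$$\|\dot z-H_{u^*}z\|\le C\big(\|z\|^2+\|u-u^*\|\big)\le C\bar\delta e^{-\min\{\kappa,\,3\sigma/2\}t}.$$

The last decay rate exceeds $\sigma$. Variation of constants and (B.1) then give $\|z(t)\|\le C\bar\delta e^{-\sigma t}$, which is (B.5).

*Estimation term:* Consider a hold of $w$ in the present round, starting at time $t$ in iteration $k$. By (B.4), (B.5) and the Lipschitz continuity of $\pi$,

$$\|x(t)-\pi(w)\|\le C\bar\delta e^{-2\kappa t/r}.$$

Sampling starts $T-\tau$ time units later. By (2) and Lemma 3,

$$|\hat J-J_i(w)|\le CQ^2e^{-r\sigma(T-\tau)}\bar\delta^{\,r}e^{-2\kappa t}\le\Big[CQ^2e^{-r\sigma(T-\tau)}\bar\delta^{\,r-2}\Big]\delta_k^2 .$$

The bracket does not depend on the round. If $r=2$, then $\tau=1$ and $Q$ is independent of $T$, so we take $\bar\delta=1$ and $T$ large enough that the bracket is at most one. If $r>2$, then $T$ and $Q$ are fixed, and a small $\bar\delta$ has the same effect. The present round is thus accurate, which completes the induction.

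*Conclusion:* The bounds (B.4) and (B.5) hold throughout the second phase. The duration of the first phase depends only on the data, and during it the errors are at most $D$ and $\operatorname{diam}\mathcal X$. Enlarging $C$ gives the theorem in the original time variable. ■

## C Proof of Theorem 3

Both parts use one consequence of causality and uniqueness. Suppose that two problems share $f$ and $x(0)$, and that their output maps agree along the closed-loop trajectory of the first on $[0,t]$. Then a deterministic controller produces the same states and inputs for both on $[0,t]$.

### C.1 Agents of low smoothness

*Outline of the proof:* The equilibrium is encoded in a sequence of signs. Each sign can be read only near a particular location, and only when an auxiliary state is small. Moving to the next location excites this state, which forces a wait.

It suffices to treat $1<r<\sqrt2$, since such a family also has order one. We construct it for $\sigma=1/2$; multiplying $f$ by $2\sigma$ gives the general case.

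*Dynamics:* Consider the two scalar states

$$\dot x=u-x,\qquad\dot z=-z+|u-x|^r,\qquad(x(0),z(0))=(0,1).$$

The set $\mathcal X=[-2,2]\times[-5,5]$ is invariant because $3^r<5$, and $\pi(u)=(u,0)$. The vector field has smoothness order $r$. On $\mathcal X\times\mathcal U$, we have $|u-x|^r\le2|u-x|$. Hence, for constant $u$, the function $V=4(x-u)^2+z^2$ satisfies $\dot V\le-V$. This gives (2) with $M=2$ and $\sigma=1/2$.

*Outputs:* Fix $\psi,\chi\in C^\infty(\mathbb R)$ that vanish outside $(-1,1)$, with $\psi(s)=s$ for $|s|\le1/2$ and $\chi(0)=1$. Choose $\epsilon\in(0,1/4]$ with $\epsilon\sup|\psi''|\le1/2$. For signs $\theta_k\in\{-1,1\}$, define

$$\alpha_k=(\epsilon/2)^{k-1},\qquad\beta_k=\alpha_k^{2/r},\qquad s_1=0,\qquad s_{k+1}=s_k+\epsilon\theta_k\alpha_k,$$

$$g_k(x,z)=\epsilon\theta_k\alpha_k^2\,\psi\Big(\frac{x-s_k}{\alpha_k}\Big)\chi\Big(\frac z{\beta_k}\Big),\qquad h^K=\frac{x^2}2-\sum_{k=1}^Kg_k .$$

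The family $\mathcal F$ consists of the outputs $h^K$, for all $K\ge0$ and all signs.

Since $\beta_k\le\alpha_k$ and $\alpha_k^2=\beta_k^r$, we have $\|\nabla g_k\|\le C\beta_k^{r-1}$ and $\|\nabla^2g_k\|\le C\beta_k^{r-2}$. The sequence $\beta_k$ is geometric and $1<r<2$. Thus $\sum_k\nabla g_k$ is bounded, and between points at distance $\varrho$ it varies by at most

$$C\sum_k\min\{\beta_k^{r-1},\varrho\beta_k^{r-2}\}\le C\varrho^{r-1}.$$

Assumption 1 therefore holds uniformly in $K$ and in the signs.

Let $I_k=[s_k-\alpha_k,s_k+\alpha_k]$. Then $I_{k+1}$ lies in the middle half of $I_k$, where $g_k(\cdot,0)$ is affine. At each point, at most one of the functions $g_k(\cdot,0)$ thus has a nonzero second derivative. Consequently, $J=h^K(\cdot,0)$ satisfies $1/2\le J''\le3/2$. On $I_{K+1}$, we have $J'(u)=u-s_{K+1}$, so $u^*=s_{K+1}$.

*Waiting times:* Fix a deterministic controller. The rectangles $S_k=I_k\times[-\beta_k,\beta_k]$ are nested, and none contains the initial state in its interior. Let $t_k\in[0,\infty]$ be the first time at which the closed loop with output $h^{k-1}$ reaches $S_k$. This time and the trajectory up to it depend only on $\theta_1,\dots,\theta_{k-1}$.

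The function $g_k$ vanishes outside the interior of $S_k$. Hence the loops with outputs $h^{k-1}$ and $h^k$ coincide up to $t_k$, and $t_{k+1}\ge t_k$.

Set $\xi_k=1$ if $\theta_k$ is opposite to the sign of $x(t_k)-s_k$, and $\xi_k=0$ otherwise. We take this sign to be positive if $x(t_k)=s_k$ or $t_k=\infty$. Suppose that $\xi_k=1$ and $t_{k+1}<\infty$, and let $W=t_{k+1}-t_k$. Since $s_{k+1}=s_k+2\theta_k\alpha_{k+1}$, the state $x$ travels at least $\alpha_{k+1}$ between $t_k$ and $t_{k+1}$. Using $z\ge0$, Hölder's inequality and $W^{r-1}\le e^W$, we obtain

$$\beta_{k+1}\ge z(t_{k+1})\ge e^{-W}\int_{t_k}^{t_{k+1}}|\dot x|^r\,dt\ge e^{-W}W^{1-r}\alpha_{k+1}^r\ge e^{-2W}\alpha_{k+1}^r.$$

Therefore $W\ge\vartheta k$, where

$$\vartheta=\tfrac12(2/r-r)\ln(2/\epsilon)$$

is positive because $r<\sqrt2$. It follows that

$$t_K\ge\vartheta\sum_{k<K}k\,\xi_k .\tag{C.1}$$

*Averaging over the signs:* Draw the signs independently and uniformly. Given the earlier signs, each $\xi_k$ is a fair bit, so the $\xi_k$ are independent. The sum in (C.1) is then distributed symmetrically about $K(K-1)/4$.

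Given $t$, let $K=1+\lceil2\sqrt{t/\vartheta}\,\rceil$. With probability at least $1/2$, we have $t_K\ge t$. Neither this event nor, on it, the input $u(t)$ under $h^K$ depends on $\theta_K$. Since $u^*=s_K+\epsilon\theta_K\alpha_K$, with probability at least $1/4$,

$$|u(t)-u^*|\ge\epsilon\alpha_K\ge ce^{-C\sqrt t}.$$

For a randomized controller, average this bound over its randomness. By Fubini's theorem, one of the $2^K$ sign patterns then satisfies claim (i).

### C.2 Smooth agents

*Outline of the proof:* A freely decaying state acts as a clock. If the inputs converge too fast, a smooth function of this clock can cancel their effect on the output and hide a shift of the equilibrium.

*Dynamics and outputs:* Let $p=\nu+1$ and $\kappa=r\sigma/2$. With the convention $x_0=u$, consider

$$\dot x_l=2\kappa(x_{l-1}-x_l),\quad l=1,\dots,p,\qquad\dot z=-\sigma z,$$

with $x_l(0)=0$ and $z(0)=1$. The set $\mathcal X=[-2,2]^{p+1}$ is invariant and $\pi(u)=(u,\dots,u,0)$. The bound (2) holds because $2\kappa>\sigma$.

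Let $\mathcal F$ consist of the outputs

$$h=\tfrac12x_p^2-\eta x_p+\varphi(z),\qquad\eta\in[0,1].$$

Here $\varphi\in C^\nu(\mathbb R)$ satisfies $\varphi(0)=0$, its derivatives of orders $1,\dots,\nu$ are bounded by one, and $\varphi^{(\nu)}$ is $(r-\nu)$-Hölder with constant one. These problems satisfy the assumptions with common data, and $u^*=\eta$.

*Reference trajectory:* Fix a deterministic controller and let $\mathcal E(t)=\sup_{\mathcal F}|u(t)-u^*|\le2$. Suppose, for a contradiction, that $e^{\kappa t}\mathcal E(t)\to0$. From here on, constants may depend on the controller, but not on the horizon $T$ introduced below.

Run the controller on the problem with $\eta=0$ and $\varphi=0$. Then $|u(t)|\le Ce^{-\kappa t}$, and the dynamics give the same bound for every $x_l$. The $l$th derivative of $x_p$ is a linear combination of $x_p,\dots,x_{p-l}$. Hence

$$|x_p^{(l)}(t)|\le Ce^{-\kappa t},\qquad0\le l\le p,$$

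where bounds of order $p$ hold almost everywhere. Extended by zero to $t<0$, the function $x_p$ is $C^\nu$ with a Lipschitz $\nu$th derivative.

*An indistinguishable problem:* Fix a smooth $\chi$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $T>0$, set

$$g_T(t)=e^{-\kappa T}x_p(t)\chi(t-T).$$

This function is supported in $[0,T+1]$, so $|g_T^{(l)}(t)|\le Ce^{-2\kappa t}$ for $0\le l\le p$.

Define $\varphi_T(z)=g_T(-\sigma^{-1}\ln z)$ for $z>0$, and $\varphi_T(z)=0$ otherwise. It is supported in $[e^{-\sigma(T+1)},1]$. Since $e^{-2\kappa t}=z^r$ when $z=e^{-\sigma t}$, the chain rule gives

$$|\varphi_T^{(l)}(z)|\le Cz^{r-l},\qquad0<z\le1,\quad0\le l\le p.$$

The derivatives up to order $\nu$ are thus bounded uniformly in $T$. Integrating the bound for $l=p$ shows that $\varphi_T^{(\nu)}$ is $(r-\nu)$-Hölder, also uniformly in $T$. Hence there is $\epsilon\in(0,1]$, independent of $T$, such that

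$$\varphi=\epsilon\varphi_T,\qquad\eta=\epsilon e^{-\kappa T}$$

define a problem in $\mathcal F$.

Along the reference trajectory, $\varphi(z(t))=\eta x_p(t)$ for $0\le t\le T$. The two problems therefore produce the same input $u(T)$, while their equilibria are $0$ and $\eta$. It follows that $2\mathcal E(T)\ge\epsilon e^{-\kappa T}$ for every $T>0$. This contradicts $e^{\kappa t}\mathcal E(t)\to0$ and proves claim (ii). ■
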